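\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tB}{\mathcal{B}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\unit}[1]{\langle #1\rangle}
\newcommand{\br}{\underline{R}}
\newcommand{\brc}{\underline{R}_{\bC}}
\newcommand{\dg}{\trianglelefteq}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Real}{Re}

\title{On Subsumption of Bilinear Models and Border Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
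We ask when one bilinear link prediction model can represent every knowledge
base that another one can. The simulating model may embed entities and
relations arbitrarily, and it only has to rank true facts above false ones. We
show that this freedom is worth at most two dimensions. Unless the simulating
model is exponentially large, its core tensor, padded with two coordinates, must
degenerate to the core tensor of the simulated model. Conversely, a degeneration
suffices when subjects and objects are embedded separately. Consequently, the
size that a CP model needs is the border rank of the simulated core up to an
additive two, and the size that ComplEx or HolE needs is the border rank up to a
constant factor. For embeddings by $r\times r$ matrices, this size is
$r^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication. We
also characterize subsumption of entire rankings and deduce that ComplEx needs
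size exactly $r(r+1)/2$ to subsume RESCAL of size $r$.
\end{abstract}

\section{Introduction}

A knowledge base records which relations hold between which entities, and link
prediction tries to supply the facts that are missing from it. Embedding models
do so by assigning a vector to each entity and relation and computing a score
for each candidate fact. In a bilinear model, the score is a fixed trilinear
function of the three vectors, which we call the \emph{core}. RESCAL, DISTMULT,
HolE, ComplEx, and many of their successors differ only in their cores.

How much does the choice of core matter? \citet{wang} observed that models
should be compared by the rankings they express and by the knowledge bases they
are consistent with, since the scores themselves are never the goal. They gave
sizes at which one model class subsumes another. Their size bounds for
subsumption are all sufficient conditions, and four entries of their table were
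left open. Necessary conditions are harder to obtain, because the embeddings of
the simulating model need not depend linearly, or even continuously, on the
original ones. For individual tensors, signs can indeed be far cheaper to
represent than scores \citep{lee}.

In this paper, we show that for entire model classes there is almost no such
saving. Our main result (Th.~\ref{th:main}) states that, for cores $T$ and $S$,
\[
  T\dg S
  \quad\Longrightarrow\quad
  \text{$S$ can represent every knowledge base that $T$ can}
  \quad\Longrightarrow\quad
  T\dg S\oplus\unit2 .
\]
Here $\dg$ is the degeneration order of algebraic complexity theory, and
$S\oplus\unit2$ is $S$ with two more coordinates. The first implication is easy;
it lets $S$ embed subjects and objects separately. The second holds whenever the
entity dimension of $S$ is below a certain exponential in the rank of the
relation matrices of $T$. It remains true if $S$ may misclassify a vanishing
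fraction of the triples.

Thus, in this range, lower bounds on border rank are lower bounds on embedding
size, and they already hold for true/false labels. For example, ComplEx needs
size $\Omega(n^2)$ to match almost any fixed core with $n$ parameters per entity
and relation. Bounds based on the sign rank of an unfolding of the knowledge
base \citep{badreddine} cannot exceed $n+1$ here. As another example, ComplEx
can match matrix-valued embeddings with a near-linear number of parameters if
and only if $\omega=2$.

For subsumption of entire rankings, we obtain an exact criterion that has no
restriction on the size of $S$ (Th.~\ref{th:sub}), and we fill in the four open
entries of \citet{wang}. Tab.~\ref{tab:summary} lists the resulting sizes.

\begin{table}[t]
\centering
\caption{Least size at which CP, ComplEx, and HolE cover or subsume a model
  class (Def.~\ref{def:cover}). $\br$ and $\brc$ are the real and complex border
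  rank of $T$. The first row assumes Eq.~\eqref{eq:large}, the next three assume
  that $r$ is large, and the last two that $r\ge2$.}
\label{tab:summary}
\medskip
\begin{tabular}{llccc}
\hline
Class & Notion & CP & ComplEx & HolE\\ \hline
Core $T$ & cover & $[\br-2,\ \br]$ & $[\brc/2-1,\ 2\br]$ & $[\brc-2,\ 4\br+1]$\\
MatMul$_r$ & cover & $r^{\omega+o(1)}$ & $r^{\omega+o(1)}$ & $r^{\omega+o(1)}$\\
QuatE$_r$ & cover & $\ge 6r-2$ & $\ge 3r-1$ & $\ge 6r-2$\\
RESCAL$_r$ & cover & $\ge r^2-2$ & $\ge r^2/2-1$ & $\ge r^2-2$\\
RESCAL$_r$ & subsume & $r^2$ & $r(r+1)/2$ & $r(r+1)-2$\\
TransE$_r$ & subsume & $\le 3r+2$ & $\le r+2$ & $\le 2r+2$\\ \hline
\end{tabular}
\end{table}

\section{Multi-Relational Link Prediction}

A knowledge base with $N$ entities and $K$ relations is a Boolean tensor
$\tB\in\{0,1\}^{N\times N\times K}$, in which $b_{ijk}=1$ means that relation
$k$ holds between subject $i$ and object $j$.

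\subsection{Preliminaries}

We use the framework of \citet{wang}. A model assigns a real score $s_k(i,j)$ to
each triple. Two models have the same \emph{ranking tensor} if, for every $k$,
they order the pairs $(i,j)$ in the same way, including ties. A model is
\emph{consistent} with $\tB$ if, for every $k$, all true triples score strictly
higher than all false ones. Equivalently, there are thresholds $\theta_k$ such
that the rule ``predict true iff $s_k(i,j)>\theta_k$'' makes no error.

\begin{definition}\label{def:cover}
A model class $M'$ \emph{subsumes} a class $M$ if, for all $N$ and $K$, every
ranking tensor of a model in $M$ is the ranking tensor of a model in $M'$. It
\emph{covers} $M$ if, for all $N$ and $K$, every Boolean tensor consistent with
a model in $M$ is consistent with a model in $M'$.
\end{definition}

Subsumption implies covering. In both notions, the model sizes stay fixed as $N$
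and $K$ grow.

\subsection{Bilinear Models}

A \emph{core} is a trilinear form $T:\bR^n\times\bR^n\times\bR^m\to\bR$; we call
$n$ its \emph{entity dimension}. Write $T(x,y,z)=x^\top T_z\,y$ and let
$d(T)=\max_z\rank T_z$. The class $M^T$ consists of the models
\[
  s_k(i,j)=T(a_i,a_j,c_k),\qquad a_i\in\bR^n,\ c_k\in\bR^m .
\]
The \emph{untied} class $U^T\supseteq M^T$ gives each entity a second vector
$a_i'$ and uses the scores $T(a_i,a_j',c_k)$. Below, a subscript on a model name
denotes its size.

\paragraph{RESCAL \citep{rescal}.} The core is $x^\top Zy$ with $x,y\in\bR^r$
and $Z\in\bR^{r\times r}$.

\paragraph{DISTMULT \citep{distmult} and CP \citep{lacroix}.} These are the
classes $M^{\unit r}$ and $U^{\unit r}$ of the unit tensor
$\unit r=\sum_{t=1}^r x_ty_tz_t$.

\paragraph{ComplEx \citep{complex}.} The core is $\Real\sum_t x_tz_t\bar y_t$ on
$\bC^r=\bR^{2r}$. A coordinate that has value $u_i+\iu v_i$ at entity $i$
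contributes one symmetric and one antisymmetric term,
\begin{equation}\label{eq:terms}
  u_iu_j+v_iv_j\qquad\text{and}\qquad v_iu_j-u_iv_j ,
\end{equation}
each with a freely chosen real weight per relation.

\paragraph{HolE \citep{hole}.} The core is $z^\top(x\star y)$ on $\bR^r$, where
$\star$ is circular correlation. After a discrete Fourier transform, this is
ComplEx with $\lfloor r/2\rfloor+1$ coordinates, of which one ($r$ odd) or two
($r$ even) must be real \citep{hayashi}.

\paragraph{QuatE \citep{quate}.} The core is $\Real\sum_t x_tz_t\bar y_t$ on
vectors of $r$ quaternions. We consider the variant whose relation embeddings
are not normalized.

\paragraph{MatMul.} Entities and relations are real $r\times r$ matrices, and
the core is $\tr(XZY^\top)$. This is the matrix multiplication tensor.

\subsection{Restriction and Degeneration}

The following notions are standard \citep{bcs}. A trilinear form $T$ is a
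\emph{restriction} of $S$, written $T\le S$, if $T(x,y,z)=S(Ax,By,Cz)$ for real
linear maps $A,B,C$. It is a \emph{degeneration} of $S$, written $T\dg S$, if it
is a limit of restrictions of $S$. The direct sum $S\oplus S'$ adds two forms on
disjoint variables. Both relations are transitive and compatible with direct
sums.

The \emph{rank} $R(T)$ is the least $s$ with $T\le\unit s$, and the \emph{border
rank} $\br(T)$ is the least $s$ with $T\dg\unit s$. Allowing complex linear maps
gives the complex border rank $\brc(T)$. Every core satisfies
$\brc(T)\le\br(T)\le R(T)\le n^2$. Moreover, $\br(T)\le3\brc(T)$, because a
complex product takes three real multiplications.

\section{Subsumption and Expressiveness}

We begin with subsumption, for which an elementary argument gives an exact
answer. We then turn to covering.

\subsection{Subsumption}

Raising all scores to an odd power preserves rankings. It turns out that no
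other nonlinear transformation is ever needed.

\begin{theorem}\label{th:sub}
Let $T$ be a core with rational coefficients and $d=d(T)\ge2$, and let $S$ be
any core. Then $M^S$ subsumes $M^T$ if and only if there are an odd number $q$
and homogeneous polynomial maps $A,C$ of degree $q$ such that
\begin{equation}\label{eq:power}
  T(x,y,z)^q=S\bigl(A(x),A(y),C(z)\bigr).
\end{equation}
If $d(S)<\binom{d+2}{3}$, then only $q=1$ can occur.
\end{theorem}

\begin{proof}
Eq.~\eqref{eq:power} is clearly sufficient. For the last assertion, fix $z$ with
$\rank T_z=d$ and view both sides as matrices indexed by $x$ and $y$. The left
side has rank $\binom{d+q-1}{q}$, which is at least $\binom{d+2}3$ for $q\ge3$.
The right side has rank at most $d(S)$.

For necessity, scale $T$ to have integer coefficients and let $p$ be the entity
dimension of $S$. We construct one model in $M^T$. Put $L=p^2+3$ and use the
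relation embeddings
\[
  Z_0=\{z\in\{1,\dots,L\}^m:\rank T_z\ge2\}.
\]
Some $2\times2$ minor of $T_z$ is a nonzero polynomial in $z$, so
$|Z_0|\ge(1-2/L)L^m$ by the Schwartz--Zippel lemma. Let $X_0=\{0,\dots,p\}^n$,
and let the integer $t_0\ge1$ bound $|T|$ on $X_0\times X_0\times Z_0$. For each
$z\in Z_0$, pick $u_1,u_2,v_1,v_2$ such that $[T(u_i,v_j,z)]_{ij}$ is the
identity matrix. Then
\[
  T(au_1+cu_2,\ bv_1+v_2,\ z)=ab+c .
\]
The entity embeddings are the points of $X_0$ and, for each $z$, the vectors
$bv_1+v_2$ with $b\in\{0,\dots,p\}$ and the vectors $au_1+cu_2$ with
$a,c\in\frac1{p!}\mathbb Z$, $|a|\le p$, and $|c|\le t_0+p^2$.

By subsumption, there are embeddings $\phi,\chi$ and strictly increasing
functions $f_z$ such that
\begin{equation}\label{eq:fz}
  S(\phi(x),\phi(y),\chi(z))=f_z(T(x,y,z))
\end{equation}
for all of these entities and relations. Fix $z$. The $p+1$ vectors
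$\phi(bv_1+v_2)\in\bR^p$ are linearly dependent. Hence there are numbers
$\lambda_b$, with some $\lambda_{b_0}\neq0$, such that
\[
  \sum_{b=0}^p\lambda_b f_z(ab+c)=0\qquad\text{for all $a,c$ as above.}
\]
For $b\ne b_0$, shifting $(a,c)$ by $(1,-b)/(b_0-b)$ leaves $ab+c$ unchanged and
increases $ab_0+c$ by one. Apply the $p$ corresponding difference operators and
evaluate at $(a,c)=(0,t)$. Only the term $b_0$ survives, so the $p$-th forward
difference of $f_z$ vanishes at all integers $|t|\le t_0$. On these integers,
$f_z$ is therefore a polynomial $\sum_{j<p}c_j(z)t^j$. Since $f_z(1)>f_z(-1)$,
we have $c_j(z)\ne0$ for some odd $j$.

Consequently, there is an odd $q<p$ for which
$Z_1=\{z\in Z_0:c_q(z)\neq0\}$ has at least $|Z_0|/p>pL^{m-1}$ elements. By
Schwartz--Zippel again, no nonzero form of degree $q$ vanishes on $Z_1$. Thus
there are forms $l_\zeta$ of degree $q$ such that
$g=\sum_{\zeta\in Z_1}g(\zeta)\,l_\zeta$ for every form $g$ of degree $q$.

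Interpolate $\phi$ on $X_0$ by a polynomial map of degree at most $p$ in each
variable, and let $A$ be its homogeneous part of degree $q$. By uniqueness of
interpolation on $X_0\times X_0$, Eq.~\eqref{eq:fz} becomes a polynomial
identity in $(x,y)$. Its part of bidegree $(q,q)$ is
$S(A(x),A(y),\chi(\zeta))=c_q(\zeta)T(x,y,\zeta)^q$. We obtain
Eq.~\eqref{eq:power} by setting
$C(z)=\sum_{\zeta\in Z_1}l_\zeta(z)\chi(\zeta)/c_q(\zeta)$.
\end{proof}

The theorem also applies to $U^S$, which is the class $M^{S'}$ of the core
$S'((x,x'),(y,y'),z)=S(x,y',z)$. In particular, if $T$ is as above and
$R(T)\le\binom{d+2}3$, then CP$_s$ subsumes $M^T$ exactly when $s\ge R(T)$. For
RESCAL$_r$, this gives $s\ge r^2$.

\begin{corollary}\label{cor:rescal}
Let $r\ge2$. ComplEx$_s$ subsumes RESCAL$_r$ if and only if $s\ge r(r+1)/2$.
HolE$_s$ subsumes RESCAL$_r$ if and only if $s\ge r(r+1)-2$.
\end{corollary}

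\begin{proof}
Both conditions say that the model has at least $r(r+1)/2$ coordinates in the
sense of Eq.~\eqref{eq:terms}. Under subsumption, Eq.~\eqref{eq:power} puts the
symmetric functions $(x_ay_b+x_by_a)^q$, $a\le b$, into the span of the
symmetric terms. These functions are linearly independent, and each coordinate
supplies only one symmetric term. Conversely, use the $r\ge2$ real coordinates
$x_a$ and the coordinates $x_a+x_b+\iu x_a$ for $a<b$. Their terms span all
bilinear forms.
\end{proof}

This settles two open entries of \citet{wang}. The other two concern TransE
\citep{transe} and need only a construction. Up to a constant per relation, the
TransE score $-\norm{x+z-y}^2$ is a combination of the $3r+2$ products $x_ay_a$,
$x_a$, $y_a$, $\norm x^2$, $\norm y^2$. Up to such a constant, it also lies in
the span of the terms of the coordinates $x_1+\iu,\dots,x_r+\iu$, $\norm x^2$,
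and $1+\norm x^2$. Hence CP$_{3r+2}$, ComplEx$_{r+2}$, and HolE$_{2r+2}$ subsume
TransE$_r$.

\subsection{Consistent Ranking}

The proof of Th.~\ref{th:sub} relies on the equations that ties impose.
Consistency imposes only strict inequalities, and only between a true and a
false triple. Our main result is that these still determine the core up to
degeneration and two coordinates.

\begin{theorem}\label{th:main}
Let $T$ and $S$ be cores, and let $n'$ be the entity dimension of $S$.
\begin{enumerate}
\item[(a)] If $T\dg S$, then $U^S$ covers $U^T$, and hence $M^T$.
\item[(b)] Suppose that $d(T)\ge300\ln(2n'+2)$. If $U^S$ covers $M^T$, then
  $T\dg S\oplus\unit2$.

  In fact, unless $T\dg S\oplus\unit2$, there are $\varepsilon>0$ and Boolean
  tensors with arbitrarily large $N$ and $K$, each consistent with a model in
  $M^T$, on which every model in $U^S$ misclassifies at least
  $\varepsilon N^2K$ triples, for every choice of thresholds.
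\end{enumerate}
\end{theorem}

Part (b) applies all the more to the smaller class $M^S$. The proof is given in
Sec.~\ref{sec:proof}. We first draw some consequences for cores $T$ whose entity
dimension $n$ satisfies
\begin{equation}\label{eq:large}
  d(T)\ge300\ln(2n^2+2).
\end{equation}
All cores listed above have $d(T)=n$ and thus satisfy Eq.~\eqref{eq:large} once
they are large.

\begin{corollary}\label{cor:border}
Assume Eq.~\eqref{eq:large}. The least size $s$ at which $M^T$ is covered
satisfies
\begin{align*}
  \br(T)-2&\le s\le\br(T) &&\text{for CP},\\
  \brc(T)/2-1&\le s\le2\br(T) &&\text{for ComplEx},\\
  \brc(T)-2&\le s\le4\br(T)+1 &&\text{for HolE}.
\end{align*}
\end{corollary}

\begin{proof}
The lower bounds are trivial if the covering class has entity dimension above
$n^2$. Otherwise Th.~\ref{th:main}(b) applies, and we use that the cores of
ComplEx$_s$ and HolE$_s$ have complex rank at most $2s$ and $s$, respectively.

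The upper bound for CP is Th.~\ref{th:main}(a). A CP term $\alpha_i\beta_j$
equals $(u_i+v_i)(u_j-v_j)/4$ with $u=\alpha+\beta$ and $v=\alpha-\beta$. It
therefore lies in the span of the terms of the two coordinates $u+\iu v$ and
$v$. So ComplEx$_{2s}$ and HolE$_{4s+1}$ reproduce the scores of CP$_s$.
\end{proof}

\begin{corollary}\label{cor:omega}
The least size at which CP, ComplEx, or HolE covers MatMul$_r$ is
$r^{\omega+o(1)}$.
\end{corollary}

\begin{proof}
The complex border rank of $r\times r$ matrix multiplication is at least
$r^\omega$, and its real rank is at most $r^{\omega+o(1)}$
\citep[Ch.~15]{bcs}.
\end{proof}

Thus any method that re-embeds the knowledge bases of MatMul$_r$ into
ComplEx models of size $O(r^c)$ proves $\omega\le c$, however nonlinear or
inefficient the method is. In the other direction, the recently announced bound
$\omega\le9/4$ \citep{openai} gives size $n^{9/8+o(1)}$, where $n=r^2$.

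\begin{corollary}\label{cor:examples}
The following hold for all sufficiently large $r$ and $n$.
\begin{enumerate}
\item[(a)] If ComplEx$_s$ covers RESCAL$_r$, then $s\ge r^2/2-1$.
\item[(b)] If ComplEx$_s$ covers QuatE$_r$, then $s\ge3r-1$. It thus needs
  $6r-2$ real parameters per entity where QuatE uses $4r$.
\item[(c)] For almost every core $T$ on $\bR^n\times\bR^n\times\bR^n$, if
  ComplEx$_s$ covers $M^T$, then $s\ge n^2/6-1$.
\end{enumerate}
\end{corollary}

\begin{proof}
We bound $\brc$ and apply Cor.~\ref{cor:border}. In (a), the relation matrices
span a space of dimension $r^2$, so $\brc\ge r^2$. For (b), \citet{strassen}
showed that $\brc(T)\ge n+\frac12\rank(AB-BA)$ whenever $I$, $A$, and $B$ are
among the matrices $T_z$. Multiplication by the quaternions $\mathrm i$ and
$\mathrm j$ gives matrices with an invertible commutator, so $\brc\ge6r$. In
(c), the tensors with $\brc\le n^2/3$ form a variety of dimension at most
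$(3n-2)n^2/3<n^3$, whose real points have measure zero.
\end{proof}

\section{From Labels to Degenerations}\label{sec:proof}

The plan for Th.~\ref{th:main}(b) is to recover $T$ by differentiating the
scores of the simulating model at the decision boundary. Its embeddings are
arbitrary, so at first there is nothing to differentiate. We pass to a limit of
normalized models (Lemma~\ref{lem:limit}) and show that the limit does not
vanish to high order at the boundary (Lemma~\ref{lem:flat}). We then replace its
embeddings by differentiable ones (Lemmas~\ref{lem:reg} and~\ref{lem:cross}).

\subsection{The Knowledge Bases}

Let $T$ be defined on $\bR^n\times\bR^n\times\bR^m$. Put $d=d(T)$, $p=n'+1$, and
$\kappa=\lfloor d/2\rfloor-2$, and assume that $d\ge300\ln(2p)$. Pick $z^*$ with
$\rank T_{z^*}=d$. Choose coordinates, separately for the first two arguments,
in which $T(x,y,z^*)=1.01\sum_{t\le d}x_ty_t$. Let $Z$ be an open cube around
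$z^*$ so small that, for all $z\in Z$, the leading $d\times d$ block $D_z$ of
$T_z$ satisfies $|\det D_z|\ge1$ and all squared singular values of $T_z$ are at
most $1.1$.

Let $x,y$ be standard Gaussian in these coordinates and let $w=(z,\tau)$ be
uniform on $W=Z\times(1,2)$, all independent. Expectations, probabilities, and
norms $\norm\cdot_2$ of functions refer to these distributions. Define
\[
  G(x,y,w)=T(x,y,z)-\tau .
\]
The \emph{boundary} $\Sigma=\{G=0\}\subset\bR^n\times\bR^n\times W$ is
parameterized by the triples $(x,y,z)$ with $z\in Z$ and $1<T(x,y,z)<2$. We give
it the measure $\mu$ induced by the distribution of $(x,y,z)$.

For an integer $\nu$, split each coordinate of $x$, $y$, and $w$ into $\nu$
intervals of equal probability. This partitions each of the three domains into
equally likely cells; pick one point from each cell. The knowledge base
$\tB_\nu$ has the chosen points $x$ and $y$ as its $2\nu^n$ entities and the
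chosen points $w$ as its $\nu^{m+1}$ relations. Relation $(z,\tau)$ holds
between entities $a$ and $a'$ iff $T(a,a',z)>\tau$. Then $\tB_\nu$ is consistent
with a model in $M^T$.

Until the end of the proof, we make the following assumption.
\begin{quote}
$(*)$ Along some sequence $\nu\to\infty$, there are models in $U^S$ and
thresholds that misclassify a fraction $o(1)$ of the triples of $\tB_\nu$.
\end{quote}

\subsection{A Limit Model}

We use the following theorem of \citet{forster}. Suppose that $M\ge p$ and that
any $p$ of the vectors $u_1,\dots,u_M\in\bR^p$ are linearly independent. Then
there is an invertible matrix $A$ such that the unit vectors
$v_i=Au_i/\norm{Au_i}$ satisfy $\frac1M\sum_iv_iv_i^\top=I/p$.

\begin{lemma}\label{lem:limit}
There are a trilinear form $S_0\dg S\oplus\unit1$ and Borel maps
$\phi_1,\phi_2,\phi_3$ into Euclidean unit balls such that
$F(x,y,w)=S_0(\phi_1(x),\phi_2(y),\phi_3(w))$ satisfies
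\[
  |F|\le1,\qquad FG\ge0\ \text{almost everywhere},\qquad \Ex|F|\ge p^{-2}.
\]
Moreover, $F$ is a sum of $p^2$ products $\alpha(x)\beta(y)\gamma(w)$ of
functions bounded by one.
\end{lemma}

\begin{proof}
Take a model from $(*)$ and keep the quarter of the triples whose subject is a
chosen $x$ and whose object is a chosen $y$. Raise the thresholds slightly so
that no score equals its threshold. Append $1$ to the entity embeddings and
$-\theta_k$ to the relation embeddings. The predictions are now the signs of
nonzero scores under the core $S^+=S\oplus\unit1$. A small perturbation
preserves these signs and puts the subject embeddings and the object embeddings
in general position.

Apply Forster's theorem to these two families, obtaining matrices $A$ and $B$,
and replace the embeddings by the resulting unit vectors. Replace each relation
matrix $S^+_c$ by $A^{-\top}S^+_cB^{-1}$, scaled to Frobenius norm one. No sign
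changes. Extend the embeddings to step functions
$\phi_{1,\nu},\phi_{2,\nu},\phi_{3,\nu}$ on the cells and put
$F_\nu=\phi_{1,\nu}(x)^\top\phi_{3,\nu}(w)\,\phi_{2,\nu}(y)$. Then
\[
  |F_\nu|\le1,\qquad \Ex|F_\nu|\ge\Ex F_\nu^2=p^{-2},\qquad
  \Pr[\sign F_\nu\ne\sign G]\to0 .
\]
The last statement uses $(*)$, the fact that the cells containing a given point
shrink to it, and $G\neq0$ almost everywhere.

Let $\Lambda_\nu$ be the orthogonal projector of $\bR^{p\times p}$ onto the space
of all matrices $A^{-\top}S^+_cB^{-1}$. The form
$(u,v,M)\mapsto u^\top\Lambda_\nu(M)v$ is a restriction of $S^+$. Pass to a
subsequence along which $\Lambda_\nu\to\Lambda$ and $\phi_{i,\nu}\to\phi_i$ in the
weak-$*$ topology of $L^\infty$. Set $S_0(u,v,M)=u^\top\Lambda(M)v$, so that
$S_0\dg S^+$. The limits take values in the unit balls and satisfy
$\Lambda\phi_3=\phi_3$. Hence $F=\phi_1^\top\phi_3\phi_2$, which gives $|F|\le1$
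and the decomposition into products.

For $h=h_1(x)h_2(y)h_3(w)$ we have $\Ex[hF_\nu]\to\Ex[hF]$, because the
expectation of each of the $p^2$ terms factors. Such $h$ span a dense subspace
of $L^1$, so $F_\nu\to F$ weak-$*$. Since $|F_\nu|-F_\nu\sign G\to0$ in $L^1$,
we get $\Ex[h|F_\nu|]\to\Ex[hF\sign G]$ for all bounded $h$. Thus
$F\sign G\ge0$ almost everywhere, and $\Ex|F|\ge p^{-2}$.
\end{proof}

\subsection{Averaging over Level Sets}

\begin{lemma}\label{lem:smooth}
Let $\alpha(x)$, $\beta(y)$, $\gamma(w)$ be bounded Borel functions.
\begin{enumerate}
\item[(a)] The signed measure $J\mapsto\Ex[\alpha\beta\gamma\,1_{G\in J}]$ on
  $\bR$ has a $C^\kappa$ density $f_{\alpha\beta\gamma}$. Its derivatives of
  orders $0,\dots,\kappa$ are bounded by
  $\norm\alpha_2\norm\beta_2\norm\gamma_2$.
\item[(b)] The $x$-marginal of the measure $\beta\gamma\,d\mu$ has a density,
  with respect to the distribution of $x$, in the Sobolev space
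  $W^{\kappa,2}_{\mathrm{loc}}$. The same holds for the $y$-marginal of
  $\alpha\gamma\,d\mu$ and the $w$-marginal of $\alpha\beta\,d\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho(\lambda)=\min\{1,|\lambda|^{-d/2}\}$. We first show that, for $z\in Z$
and all complex $\alpha,\beta\in L^2$,
\begin{equation}\label{eq:decay}
  \bigl|\Ex_{x,y}[\alpha(x)\beta(y)e^{\iu\lambda T(x,y,z)}]\bigr|
  \le\rho(\lambda)\norm\alpha_2\norm\beta_2 .
\end{equation}
The bound with $1$ in place of $\rho$ is clear. For the other bound, condition
on the last $n-d$ coordinates of $x$ and $y$, and absorb the phases that depend
on only one of the remaining vectors into $\alpha$ and $\beta$. By Plancherel's
theorem, the kernel $e^{\iu\lambda x^\top D_zy}$ has operator norm
$(2\pi/|\lambda|)^{d/2}|\det D_z|^{-1/2}$ with respect to Lebesgue measure on
$\bR^d$. The Gaussian density $g$ on $\bR^d$ satisfies
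$\int|\alpha g|^2\le(2\pi)^{-d/2}\int|\alpha|^2g$, and likewise for $\beta$. This
proves the conditional bound. Cauchy--Schwarz removes the conditioning.

(a) By Eq.~\eqref{eq:decay}, the Fourier transform of the measure is bounded by
$\rho(\lambda)\norm\alpha_2\norm\beta_2\norm\gamma_2$. For $j\le\kappa$, we have
$\int|\lambda|^j\rho(\lambda)\,d\lambda\le4<2\pi$. Now apply Fourier inversion.

(b) Extend $\gamma$ by zero outside $W$. For almost every $t$,
\[
  f_{\alpha\beta\gamma}(t)
  =\Ex_{x,y,z}\bigl[\alpha(x)\beta(y)\gamma(z,T(x,y,z)-t)\bigr].
\]
The pair $(z,T)$ has a bounded density by Eq.~\eqref{eq:decay}, and translation
is continuous in $L^1$. So the right side is continuous in $t$, and equality
holds at $t=0$:
\[
  \int\alpha\beta\gamma\,d\mu
  =\frac1{2\pi}\int\Ex[\alpha\beta\gamma\,e^{\iu\lambda G}]\,d\lambda .
\]
The $x$-marginal therefore has density $\frac1{2\pi}\int h_\lambda\,d\lambda$,
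where $h_\lambda(x)=\Ex_{y,w}[\beta\gamma e^{\iu\lambda G}]$. A derivative of
order $j$ inserts into this expectation the factor $(\iu\lambda)^j$ times a
polynomial in $(y,z)$. By Eq.~\eqref{eq:decay} and duality, the derivative has
$L^2$ norm $O(|\lambda|^j\rho(\lambda))$. Hence the integral converges in
$W^{\kappa,2}$ on every ball. The $y$-marginal is symmetric. For the
$w$-marginal, use $h_\lambda(w)=\Ex_{x,y}[\alpha\beta e^{\iu\lambda G}]$. Now the
inserted polynomial depends on $(x,y)$. Applying Eq.~\eqref{eq:decay} to each of
its monomials gives the same bound, uniformly in $w$.
\end{proof}

By linearity, part (a) defines a density $f_F$ for our function $F$. The next
lemma is the only place where we need $d$ to be large compared with $\ln p$. Its
argument is a Gaussian version of one used on the sphere by \citet{bun}.

\begin{lemma}\label{lem:flat}
There is an $\ell\le\kappa-2$ with $f_F^{(\ell)}(0)\ne0$.
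\end{lemma}

\begin{proof}
Otherwise, Taylor's theorem and Lemma~\ref{lem:smooth}(a) give
$|f_F(t)|\le p^2|t|^{\kappa-1}/(\kappa-1)!$. Since $d>400$, we have
$\kappa\ge0.45d$, and so
\[
  \int_{|t|\le d/8}|f_F(t)|\,dt
  \le2p^2\Bigl(\frac{ed}{8\kappa}\Bigr)^\kappa\le2p^2e^{-d/8}.
\]
Each $T_z$ has at most $d$ nonzero singular values $\sigma_i$. Thus
$\Ex_{x,y}\,e^{\pm T/8}=\prod_i(1-\sigma_i^2/64)^{-1/2}\le(1-1.1/64)^{-d/2}$, and
Markov's inequality yields
\[
  \Pr[|G|>d/8]\le2e^{1/4-d/64}(1-1.1/64)^{-d/2}\le3e^{-d/150}.
\]
Using $d\ge300\ln(2p)$, we obtain
$\Ex|F|=\Ex[F\sign G]\le2p^2e^{-d/8}+3e^{-d/150}<p^{-2}$. This contradicts
Lemma~\ref{lem:limit}.
\end{proof}

\subsection{Differentiable Embeddings}

The maps $\phi_i$ may have no regularity at all; for instance, each can be
multiplied by an arbitrary positive function without changing any sign. We
therefore replace $\phi_1(x)$ by the space of \emph{all} vectors that score zero
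on the part of the boundary above $x$, and similarly for $\phi_2$ and $\phi_3$.
These spaces are kernels of averaged matrices, and the averages are regular by
Lemma~\ref{lem:smooth}.

Call a map of $x$, $y$, or $w$ \emph{almost $C^\kappa$} if, for every $\eta>0$,
it agrees with some $C^\kappa$ map outside a set of probability less than
$\eta$. Every map in $W^{\kappa,2}_{\mathrm{loc}}$ is almost $C^\kappa$. This is
the Lusin property of Sobolev functions \citep{liu}; see also
\citet[Sec.~3.10]{ziemer}. Norms of multilinear forms below are Frobenius norms.

\begin{lemma}\label{lem:reg}
There are almost $C^\kappa$ maps $\Pi_1(x),\Pi_2(y),\Pi_3(w)$, whose values are
orthogonal projectors, such that $\Pi_i\phi_i=\phi_i$ almost everywhere and the
trilinear form
\[
  H(x,y,w)=S_0\bigl(\Pi_1(x)\,\cdot\,,\ \Pi_2(y)\,\cdot\,,\ \Pi_3(w)\,\cdot\,\bigr)
\]
is zero at $\mu$-almost every point of $\Sigma$.
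\end{lemma}

\begin{proof}
The marginals of $\mu$ are absolutely continuous by Lemma~\ref{lem:smooth}(b).
So at $\mu$-almost every point of $\Sigma$, all three maps $\phi_i$ are
approximately continuous, and hence so is $F$. If $F$ were nonzero at such a
point, it would have constant sign on a set of density one there. But
$\partial_\tau G=-1$, so the sets $\{G>0\}$ and $\{G<0\}$ both have density one
half there. This contradicts $FG\ge0$. Thus $F=0$ holds $\mu$-almost everywhere.

Initially, let $\Pi_i$ project onto the span of $\phi_i$. All claims except
regularity hold. We enlarge the three projectors one after another, each time
using the current values of the other two. We describe the step for $\Pi_1$.

Let $V(y,w)$ be the positive semidefinite matrix of the quadratic form
$u\mapsto\norm{S_0(u,\Pi_2(y)\,\cdot\,,\Pi_3(w)\,\cdot\,)}^2$. Its entries are
finite sums of bounded products $\beta(y)\gamma(w)$. By
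Lemma~\ref{lem:smooth}(b), the $x$-marginal of $V\,d\mu$ has a positive
semidefinite density $P(x)$ in $W^{\kappa,2}_{\mathrm{loc}}$. For every
measurable family $\Pi(x)$ of orthogonal projectors,
\[
  \Ex\,\tr\bigl(\Pi(x)P(x)\bigr)
  =\int\norm{S_0(\Pi(x)\,\cdot\,,\Pi_2(y)\,\cdot\,,\Pi_3(w)\,\cdot\,)}^2\,d\mu .
\]
For $\Pi=\Pi_1$, the right side is zero, so the range of $\Pi_1(x)$ lies in
$\ker P(x)$ almost everywhere. Replace $\Pi_1(x)$ by the projector onto
$\ker P(x)$. This keeps $\Pi_1\phi_1=\phi_1$. It also makes the left side zero,
so $H$ still vanishes $\mu$-almost everywhere.

It remains to see that the new $\Pi_1$ is almost $C^\kappa$. The probability that
$P(x)$ has an eigenvalue in $(0,\delta)$ tends to zero with $\delta$. Outside
this event, $\Pi_1=\chi(P)$ for any smooth function $\chi$ supported in
$(-\delta,\delta)$ with $\chi(0)=1$. The map $P\mapsto\chi(P)$ is smooth on
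symmetric matrices, and $P(x)$ is almost $C^\kappa$.
\end{proof}

We write $\xi=(x,y,w)$ from now on.

\begin{lemma}\label{lem:cross}
There are a point $\xi_0\in\Sigma$, maps $\psi_1,\psi_2,\psi_3$ of class $C^3$,
and a polynomial $Q$ with $Q(\xi_0)\ne0$ such that
\begin{equation}\label{eq:cross}
  S_0(\psi_1(x),\psi_2(y),\psi_3(w))=G(\xi)\,Q(\xi)+o(\norm{\xi-\xi_0}^3).
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta>0$. Choose Borel sets $E_i$ of probability above $1-\eta$ on which
$\Pi_i\phi_i=\phi_i$ and $\Pi_i$ equals a $C^\kappa$ map $\tilde\Pi_i$. Define
$\tilde H$ from the $\tilde\Pi_i$ as in Lemma~\ref{lem:reg}. Put
$E=E_1\times E_2\times E_3$ and $\Gamma=\Sigma\cap E$. Then
$|F|\le\norm{\tilde H}$ on $E$, and $\tilde H=0$ almost everywhere on $\Gamma$.

By the Lebesgue density theorem and Egorov's theorem, there are compact sets
$E_i'\subseteq E_i$ of probability above $1-2\eta$ with the following property:
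the fraction of a ball of radius $\delta$ that lies in $E_i$ tends to one as
$\delta\to0$, uniformly over all centers in $E_i'$. Let
$E'=E_1'\times E_2'\times E_3'$.

\emph{Step 1: $\tilde H$ is not too small near the boundary.} Let $f$ be the
density that Lemma~\ref{lem:smooth}(a) assigns to $F1_{E'}$, and take $\ell$ from
Lemma~\ref{lem:flat}. Inserting the three indicators one at a time gives
$|f^{(\ell)}(0)-f_F^{(\ell)}(0)|\le3p^2\sqrt{2\eta}$. Fix $\eta$ so small that
$f^{(\ell)}(0)\ne0$. Then there is $c>0$ such that, for all small $\delta$,
\[
  2c\,\delta^{\ell+1}\le\int_{-\delta}^{\delta}|f(t)|\,dt
  \le\Ex\bigl[\norm{\tilde H}\,1_{E'}1_{|G|\le\delta}\bigr].
\]
Lemma~\ref{lem:smooth}(a) also gives $\Pr[|G|\le\delta]\le2\delta$. So there are
points $\xi_\delta\in E'$ with
\begin{equation}\label{eq:big}
  |G(\xi_\delta)|\le\delta\qquad\text{and}\qquad
  \norm{\tilde H(\xi_\delta)}\ge c\,\delta^\ell .
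\end{equation}

\emph{Step 2: $\Gamma$ has a density point, relative to $\Sigma$, within distance
$O(\delta)$ of $\xi_\delta$.} Draw $x,y,z$ independently and uniformly from the
balls of radius $\delta$ around the corresponding components of $\xi_\delta$,
and set $\tau=T(x,y,z)$. The resulting point is within $O(\delta)$ of
$\xi_\delta$. For small $\delta$ it lies in $\Sigma$, since $E_3'$ is a compact
subset of the open set $W$. With probability $1-o(1)$, we have $x\in E_1$ and
$y\in E_2$.

Moreover, $x^\top T_zy=\tau>1$ and $x$ is bounded, so $\norm{T_zy}$ is bounded
away from zero. Given $y$ and $z$, the variable $\tau$ thus has density
$O(1/\delta)$. It follows that $w=(z,\tau)$ has density $O(\delta^{-m-1})$ and is
supported in a ball of radius $O(\delta)$ around a point of $E_3'$. Hence also
$w\in E_3$ with probability $1-o(1)$. So the random point lies in $\Gamma$ with
positive probability, and the claim follows.

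\emph{Step 3: differentiating across the boundary.} Use the coordinates
$(x,y,z,t)$ with $t=G$. In them, $\Sigma=\{t=0\}$ and
$\partial_t=-\partial_\tau$. Note that if a $C^j$ function on $\Sigma$ vanishes
almost everywhere on $\Gamma$, then its derivatives of order at most $j$ vanish
at every density point of $\Gamma$. Otherwise, its first nonzero Taylor term
would make it nonzero on an open cone near that point.

Suppose that $\partial_\tau^j\tilde H=0$ almost everywhere on $\Gamma$ for all
$j\le\ell$. Then all derivatives of $\tilde H$ of order at most $\ell$ vanish at
the density points of $\Gamma$. By Step~2 and Taylor's theorem on a compact
neighborhood of $E'$, we get $\norm{\tilde H(\xi_\delta)}=O(\delta^{\ell+1})$,
contradicting Eq.~\eqref{eq:big}.

So there is a least $j$ for which $\partial_\tau^j\tilde H$ does not vanish
almost everywhere on $\Gamma$, and $1\le j\le\ell\le\kappa-2$. Choose a density
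point $\xi_0$ of $\Gamma$ and vectors $u_1,u_2,u_3$ with
$\partial_\tau^j\tilde H(\xi_0)(u_1,u_2,u_3)\ne0$. Set
\[
  \psi_1=\tilde\Pi_1u_1,\qquad\psi_2=\tilde\Pi_2u_2,\qquad
  \psi_3=\partial_\tau^{j-1}\tilde\Pi_3u_3 .
\]
These maps are $C^3$. Since only the third factor depends on $\tau$,
\[
  S_0(\psi_1,\psi_2,\psi_3)=\partial_\tau^{j-1}\tilde H(u_1,u_2,u_3).
\]
This function vanishes almost everywhere on $\Gamma$, so its cubic Taylor
polynomial at $\xi_0$ in the coordinates $(x,y,z,t)$ is divisible by $t$. The
quotient $Q$ is nonzero at $\xi_0$ because the $t$-derivative is.
\end{proof}

\subsection{Recovering the Core}

\begin{proof}[Proof (of Th.~\ref{th:main})]
(a) Suppose that $S(A_\nu\,\cdot\,,B_\nu\,\cdot\,,C_\nu\,\cdot\,)\to T$. Apply
$A_\nu$, $B_\nu$, and $C_\nu$ to the embeddings of a model in $U^T$. The scores of
the resulting models in $U^S$ converge to the original scores. Consistency is a
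finite system of strict inequalities, so it is preserved for large $\nu$.

(b) If $(*)$ fails, then the tensors $\tB_\nu$ with large $\nu$ have the asserted
property. It thus suffices to derive $T\dg S\oplus\unit2$ from $(*)$. Take
$\xi_0=(x_0,y_0,w_0)$, with $w_0=(z_0,\tau_0)$, from Lemma~\ref{lem:cross}. Scale
$\psi_1$ so that $Q(\xi_0)=1$. Near $\xi_0$, divide $\psi_1(x)$ by
$Q(x,y_0,w_0)$, $\psi_2(y)$ by $Q(x_0,y,w_0)$, and $\psi_3(w)$ by
$Q(x_0,y_0,w)$. This removes the linear part of $Q$, and Eq.~\eqref{eq:cross}
becomes
\begin{equation}\label{eq:normal}
  S_0(\psi_1(x),\psi_2(y),\psi_3(w))
  =G(\xi)+G_1(\xi-\xi_0)\,Q_2(\xi-\xi_0)+o(\norm{\xi-\xi_0}^3),
\end{equation}
where $G_1$ is the differential of $G$ at $\xi_0$ and $Q_2$ is a quadratic form.

Recall that $\tau_0=T(x_0,y_0,z_0)>1$. Define linear forms
\[
  a(u)=\frac{T(u,y_0,z_0)}{\tau_0},\qquad
  b(v)=\frac{T(x_0,v,z_0)}{\tau_0},\qquad
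  c(h)=T(x_0,y_0,h),
\]
and let $u'=u-a(u)x_0$, $v'=v-b(v)y_0$, and $h'=(h,c(h))$. These are directions
in the variables $x$, $y$, and $w$, respectively, and all three lie in the
kernel of $G_1$. Consider the functionals
\[
  D_1(u)\psi=a(u)\psi(x_0)+\partial_{u'}\psi(x_0),\qquad
  D_2(v)\psi=b(v)\psi(y_0)+\partial_{v'}\psi(y_0),\qquad
  D_3(h)\psi=\partial_{h'}\psi(w_0),
\]
which are linear in $u$, $v$, and $h$. Apply all three to
Eq.~\eqref{eq:normal}. Their product involves derivatives of order at most
three, so the remainder contributes nothing. The cubic form $G_1Q_2$ can
contribute only through $\partial_{u'}\partial_{v'}\partial_{h'}(G_1Q_2)$, which
is zero because each of its terms contains $G_1(u')$, $G_1(v')$, or $G_1(h')$.
Finally, the functionals turn $G$ successively into
\[
  T(u,y,z)-a(u)\tau,\qquad T(u,v,z)-a(u)b(v)\tau,\qquad T(u,v,h)-a(u)b(v)c(h).
\]
We conclude that
\[
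  T(u,v,h)=S_0\bigl(D_1(u)\psi_1,\ D_2(v)\psi_2,\ D_3(h)\psi_3\bigr)+a(u)b(v)c(h).
\]
Hence $T\le S_0\oplus\unit1\dg S\oplus\unit2$.
\end{proof}

\section{Related Work}

The notions of subsumption and consistency are due to \citet{wang}, and the
equivalence of HolE and ComplEx to \citet{hayashi}. Later work gave further
sufficient conditions by embedding one model into another or by proving full
expressiveness \citep{simple,tucker}. \citet{badreddine} derived necessary
conditions for all decoders that are linear in the object embedding. Their bound
for a given knowledge base is the sign rank of an unfolding, up to an additive
one. If the knowledge base is consistent with a model in $M^T$, every unfolding
has sign rank at most $\max\{n,m\}+1$, whereas border rank can be quadratically
larger. \citet{lee} studied the sign rank of tensors, and \citet{lienkaemper}
studied the least rank of a matrix that is compatible with an ordering of its
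entries.

The normalization in Lemma~\ref{lem:limit} is that of \citet{forster}.
\citet{bun} combined it with the smoothness of averages over level sets to bound
the sign rank of intersections of halfspaces. They show that a vanishing Taylor
polynomial forces an exponentially small average margin, which is the idea
behind Lemma~\ref{lem:flat}. In their setting, this rules out low-dimensional
representations. In ours, such representations exist, and the remaining steps
identify their algebraic structure. Deriving smoothness from measurability by
averaging is a familiar theme for functional equations \citep{jarai}, and the
differencing in the proof of Th.~\ref{th:sub} is a classical device from the
same area.

In algebraic complexity, \citet{buergisser} related the cost of testing a
polynomial equation to approximative complexity, and \citet{chen} showed that
deterministic verification and computation of real matrix products have the same
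arithmetic exponent. These results concern arithmetic programs, while we allow
arbitrary functions of each argument for free. \citet{cohn} bounded $\omega$ in
terms of the least rank of a tensor that has the same support as matrix
multiplication. Cor.~\ref{cor:omega} uses the thresholded values of the form on
arbitrary finite sets instead, and recovers $\omega$ exactly.

\section{Conclusion}

We showed that comparing bilinear models by the knowledge bases they can
represent is, up to two coordinates and below exponential size, the same as
comparing their cores by degeneration. Comparing them by rankings leads to
restriction. In this sense, border rank and rank measure the cost of replacing a
model by a diagonal one.

Several questions remain open. We do not know whether the condition on $d(T)$ in
Th.~\ref{th:main}(b) is necessary; with our constant, the theorem applies only
to large embeddings. The compactness argument gives no bound on $\varepsilon$ or
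on the size of the separating knowledge bases. It would also be useful to have a
converse to Th.~\ref{th:main}(b) for tied embeddings, and a version in which
true answers need to outrank false ones only within each query.

\end{document}
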